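# A Short Proof of Density for Expected Improvement with Tail-Calibrated Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) selects evaluation points in Bayesian optimization from a predictive distribution of the objective. In the tcGP method of Pion and Vazquez (2026), this distribution is generalized normal, with a shape and a scale that change at each iteration. Their convergence result states that the evaluation points are dense when the kernel is fixed and has the no-empty-ball property, and the objective lies in its reproducing kernel Hilbert space. This article proves that result, at full strength, by one chain of inequalities. If some ball were never visited, all later evaluation points would stay a fixed distance apart, which compactness forbids. The proof needs no closed form for EI, no continuity of EI in its parameters, and no convergence theorem for kriging. A variant removes two of the four bounds on the calibration parameters, and allows approximate maximization and kernels that vary within a bounded range.

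## 1. Introduction

This article studies the points selected by *Bayesian optimization* (BO) when a function $f$ is minimized over a compact set $\mathbb X\subset\mathbb R^d$ from exact evaluations. At each iteration, a Gaussian process (GP) model supplies a predictive mean and standard deviation. The next point maximizes a *sampling criterion*, here the expected improvement (EI) (Mockus et al., 1978; Jones et al., 1998).

Pion and Vazquez (2026) keep the GP mean but describe the standardized prediction error by a generalized normal distribution. Their method, tcGP, refits the shape and scale of this distribution at each iteration in order to calibrate the lower tail. Their Proposition 5.3 shows that EI still explores all of $\mathbb X$. Its proof passes to the limit in a criterion that changes with the iteration, and much of the work goes into justifying this passage.

The main contribution of this work is a proof that compares two values of EI at a single iteration. It rests on two observations. First, the predicted gain and the predictive standard deviation at a new point are both controlled by its kernel distance to *any* earlier point. Second, the normalizing constant of the predictive density cancels from the comparison, and what remains is bounded by substituting the endpoints of the parameter intervals.

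Section 2 discusses earlier proofs, and Section 3 fixes notation. Section 4 states the results. The complete proof of the density result is in Appendix A.1.

## 2. Related Work

**Density of the evaluation points.** The closest earlier argument is that of Vazquez and Bect (2010), who introduced the no-empty-ball (NEB) property. They treat a fixed criterion that is a continuous function of the predicted gain and variance. They prove that kriging predictions converge along a convergent subsequence of the design, and deduce that the maximum of the criterion has lower limit zero. This contradicts a positive lower bound at an unexplored point. Petit et al. (2025) extend the result to relaxed GP interpolation, and Pion and Vazquez (2026) extend it to tcGP.

We take two ideas from Vazquez and Bect: comparing the selected point with an unexplored one, and bounding the kriging variance by using a single observation. The NEB assumption cannot simply be omitted, since Yarotsky (2013) gives a non-dense EI sequence for the Gaussian kernel.

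**Quantitative analyses.** Bull (2011) obtains rates for Gaussian EI by bounding it in terms of the true improvement and the predictive standard deviation, and then counting the iterations at which either is large. Our use of a linear upper bound on EI with a packing argument is in the same spirit. Vazquez and Petit (2026), as reported by Liu (2027), obtain sharper rates for Matérn kernels. These rates concern the best observed value under Gaussian predictions, and do not by themselves imply density. Liu (2027, Section 4) also uses the fact that the upper confidence bound criterion is Lipschitz for the kernel distance, in order to control discretization errors. The upper bound in (6) below is a one-sided analogue for EI.

## 3. Background and Problem Setup

### 3.1. Setting and Notation

Let $k$ be a continuous covariance kernel on $\mathbb X$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), with norm $\|\cdot\|$, and write $k_x=k(x,\cdot)$. Thus $h(x)=\langle h,k_x\rangle$ for $h\in\mathcal H$. The identity
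$$
\|k_x-k_y\|^2=k(x,x)+k(y,y)-2k(x,y)
$$
shows that $x\mapsto k_x$ is continuous. Hence $\{k_x:x\in\mathbb X\}$ is compact in $\mathcal H$. We denote its diameter by $D$.

Let $f\in\mathcal H$. Given points $X_1,\dots,X_n$, set $m_n=\min_{i\le n}f(X_i)$ and $V_n=\operatorname{span}(k_{X_1},\dots,k_{X_n})$. The zero-mean kernel interpolant $f_n$ is the orthogonal projection of $f$ onto $V_n$. The kriging standard deviation is
$$
\sigma_n(x)=\operatorname{dist}(k_x,V_n). \tag{1}
$$
The usual matrix formulas are the solutions of the normal equations for these projections. In particular, $\|f_n\|\le\|f\|$, $f_n(X_i)=f(X_i)$ for $i\le n$, and $\sigma_n(x)$ is nonincreasing in $n$.

The kernel has the *NEB property* if, whatever the sequence $(X_n)$, the points at which $\sigma_n(x)\to0$ are exactly those in the closure of $\{X_n:n\ge1\}$.

### 3.2. EI with Generalized Normal Predictions

At iteration $n$, tcGP selects a shape $\beta_n>0$ and a scale $\lambda_n>0$. The selection rule plays no role here. The predictive distribution at $x$ is that of
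$$
Z_{n,x}=f_n(x)-\lambda_n\sigma_n(x)\,T,
$$
where $T$ has the symmetric density proportional to $e^{-|t|^{\beta_n}}$. The EI criterion $\rho_n(x)=\mathsf E[(m_n-Z_{n,x})_+]$ therefore equals
$$
I_n(x)=\int_{\mathbb R}\bigl(m_n-f_n(x)+\lambda_n\sigma_n(x)\,t\bigr)_+\,e^{-|t|^{\beta_n}}\,\mathrm dt \tag{2}
$$
up to a positive factor that does not depend on $x$. This includes the case $\sigma_n(x)=0$. The functions $\rho_n$ and $I_n$ thus have the same maximizers.

## 4. Convergence of EI with tcGP

### 4.1. Fixed GP Hyperparameters

The following statement is Proposition 5.3 of Pion and Vazquez (2026). They also assume that $k$ is stationary and strictly positive definite, and that the initial points are distinct. These conditions are not needed.

**Proposition 4.1.** *Let $\mathbb X$ be compact, let $k$ be a continuous covariance kernel with the NEB property, and let $f\in\mathcal H$. Starting from any $n_0\ge1$ points, choose*
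$$
X_{n+1}\in\operatorname*{arg\,max}_{x\in\mathbb X}\rho_n(x),\qquad n\ge n_0 .
$$
*Suppose that, from some index $M$ on,*
$$
0<\beta_0\le\beta_n\le\beta_1<\infty,\qquad 0<\lambda_0\le\lambda_n\le\lambda_1<\infty .
$$
*Then the set $\{X_n:n\ge1\}$ is dense in $\mathbb X$.*

*Proof.* See Appendix A.1. ∎

Because $f$ is continuous, density gives $m_n\to\min_{\mathbb X}f$.

**Remark 4.2.** The table lists the steps of the original proof and what replaces them in Appendix A.1.

| Step in Pion and Vazquez (2026) | Replacement |
|---|---|
| Incomplete-gamma formula for EI (Proposition 5.1) | Not needed |
| Joint continuity of EI, including at zero scale (Lemma B.1) | Not needed |
| Convergence of kriging at moving points, quoted from Vazquez and Bect (2010) | Not needed |
| Lower limit of the maximal EI, through nested subsequences (Lemma B.2) | Last inequality in (6) |
| Positive minimum of EI on a four-dimensional compact set | First inequality in (6) |

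Taking $\beta_n=2$ and $\lambda_n=\sqrt2$ gives Gaussian EI. In that case, the proof likewise dispenses with the kriging convergence result and the lower-limit lemma of Vazquez and Bect (2010).

### 4.2. Weaker Assumptions

The same comparison applies more widely. The next result is not used in the proof of Proposition 4.1. For two kernels, write $k\preceq k'$ when $k'-k$ is positive semidefinite.

**Proposition 4.3.** *Let $\mathbb X$, $k$ and $f$ be as in Proposition 4.1. Let $\rho_n$ be computed from a kernel $k^{(n)}$, which may depend on the data. Suppose that there are constants $A\ge1$, $\theta\in(0,1]$ and $\beta_1,\lambda_0>0$ such that, for all large $n$,*
$$
A^{-2}k\preceq k^{(n)}\preceq A^2k,\qquad 0<\beta_n\le\beta_1,\qquad \lambda_n\ge\lambda_0,\qquad \rho_n(X_{n+1})\ge\theta\sup_{\mathbb X}\rho_n .
$$
*Then the set $\{X_n:n\ge1\}$ is dense in $\mathbb X$.*

*Proof.* See Appendix A.2. ∎

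**Remark 4.4.** The condition on $k^{(n)}$ holds for Matérn kernels of fixed smoothness whose variance and lengthscales stay in a compact subset of $(0,\infty)^{d+1}$, because the ratios of their spectral densities are uniformly bounded. Bull (2011) uses this comparison for Gaussian EI. In this bounded, zero-mean case, Proposition 4.3 covers the re-estimation of hyperparameters left open in Remark 5.4 of Pion and Vazquez (2026).

## 5. Discussion and Limitations

Density follows from two facts that hold at every sufficiently late iteration. EI is small near an evaluated point, and the predictive lower tail keeps it bounded below at an unexplored point. The calibration rule matters only through the bounds on its parameters.

As in the original result, evaluations are exact and the objective belongs to the RKHS. The argument uses the bound $\|f_n\|\le\|f\|$, so it does not cover general continuous objectives or the almost sure result of Vazquez and Bect (2010) for GP sample paths. Its constants involve a tail integral that can be very small, and they do not explain the performance of tcGP with small budgets.

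## Appendix A. Proofs

### A.1. Proof of Proposition 4.1

Suppose that some $x\in\mathbb X$ lies outside the closure of $\{X_n:n\ge1\}$. Since $\sigma_n(x)$ is nonincreasing, the NEB property gives $c:=\inf_n\sigma_n(x)>0$. Set $B=\|f\|$ and $N=\max(M,n_0)$. Fix any $n\ge N$ and any $i\le n$, and put
$$
\delta=\|k_{X_{n+1}}-k_{X_i}\|.
$$

Because $f_n$ interpolates the data,
$$
m_n-f_n(y)=\min_{j\le n}\,\langle f_n,\,k_{X_j}-k_y\rangle,\qquad y\in\mathbb X. \tag{3}
$$
The Cauchy–Schwarz inequality, the bound $\|f_n\|\le B$, and (1) give
$$
m_n-f_n(x)\ge-BD,\qquad m_n-f_n(X_{n+1})\le B\delta,\qquad \sigma_n(X_{n+1})\le\delta. \tag{4}
$$
Since $\beta_0\le\beta_n\le\beta_1$, we also have
$$
t^{\beta_n}\le t^{\beta_1}\quad(t\ge1),\qquad\qquad |t|^{\beta_n}\ge|t|^{\beta_0}-1\quad(t\in\mathbb R). \tag{5}
$$
Insert (4) and (5) into (2). As $X_{n+1}$ maximizes $I_n$,
$$
\underbrace{\int_1^\infty(\lambda_0c\,t-BD)_+\,e^{-t^{\beta_1}}\,\mathrm dt}_{a}
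\;\le\; I_n(x)\;\le\; I_n(X_{n+1})\;\le\;
\delta\,\underbrace{\int_{\mathbb R}(B+\lambda_1|t|)\,e^{1-|t|^{\beta_0}}\,\mathrm dt}_{b}. \tag{6}
$$
The integrals $a$ and $b$ are positive and finite, and depend on neither $n$ nor $i$. The vectors $k_{X_N},k_{X_{N+1}},\dots$ are therefore at mutual distances at least $a/b>0$. This is impossible in the compact set $\{k_y:y\in\mathbb X\}$. ∎

### A.2. Proof of Proposition 4.3

Suppose again that $x$ lies outside the closure of the design. Take $n$ large enough for the assumptions to hold, and $i\le n$. Define $c$, $B$, $D$ and $\delta$ as in Appendix A.1, using the reference kernel $k$. Write $\tilde f_n$ and $\tilde\sigma_n$ for the interpolant and standard deviation obtained from $k^{(n)}$.

We use the inclusion theorem of Aronszajn (1950, Part I, Section 7): if $k\preceq A^2k'$, then each $h\in\mathcal H$ belongs to the RKHS of $k'$, with norm at most $A\|h\|$. Hence $f$, and its projection $\tilde f_n$, have norm at most $AB$ in the RKHS of $k^{(n)}$. By the definition of $\preceq$, replacing $k$ with $k^{(n)}$ changes the norm of a linear combination of kernel sections by a factor between $1/A$ and $A$. Thus (1) and (3), applied with $k^{(n)}$, give
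$$
\begin{aligned}
m_n-\tilde f_n(x)&\ge-A^2BD, & \tilde\sigma_n(x)&\ge c/A,\\
m_n-\tilde f_n(X_{n+1})&\le A^2B\delta, & \tilde\sigma_n(X_{n+1})&\le A\delta .
\end{aligned}
$$

Set
$$
R=\max(AB,\;A^3BD/c),\qquad w_n(s)=e^{-|s/\lambda_n|^{\beta_n}},\qquad q_n=\int_0^\infty(s-R)_+\,w_n(s)\,\mathrm ds<\infty .
$$
After the substitution $s=\lambda_nt$ in (2), the inequality $\theta\rho_n(x)\le\rho_n(X_{n+1})$ yields
$$
\frac{\theta c}{A}\,q_n\;\le\;2A\delta\int_0^\infty(R+s)\,w_n(s)\,\mathrm ds\;\le\;2A\delta\,(2q_n+12R^2). \tag{7}
$$
The second step uses $w_n\le1$ and the bound $R+s\le2(s-R)_++4R\,\mathbf 1\{s\le3R\}$ for $s\ge0$.

For $s\ge\lambda_0$, we have $(s/\lambda_n)^{\beta_n}\le(s/\lambda_0)^{\beta_1}$. Therefore,
$$
q_n\ge q:=\int_{\lambda_0}^\infty(s-R)_+\,e^{-(s/\lambda_0)^{\beta_1}}\,\mathrm ds>0 .
$$
Dividing (7) by $q_n$ gives
$$
\delta\ge\frac{\theta c}{A^2\,(4+24R^2/q)}>0 .
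$$
This bound depends on neither $n$ nor $i$, which contradicts compactness as in Appendix A.1. ∎
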